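\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\ba}{{\bf a}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\opt}{\ensuremath{\mathrm{OPT}}}
\newcommand{\mP}{\ensuremath{\mathsf{MinPEAK}}}
\newcommand{\cp}{\ensuremath{\mathsf{CP}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Approximation Threshold of Scheduling on Identical Machines\\ With Sum-of-Squares and $\ell_p$ Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
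We consider the problem of distributing non-negative demand vectors among identical machines so as to minimize the largest $\ell_p$-norm of a machine's load. Both the dimension and the number of machines are part of the input. For $p=2$, each machine carries a sum-of-squares constraint of the kind found in power and gas systems. We determine the approximability of the problem for every fixed rational $p>1$. Let $\beta_p$ be the $p$-th root of the $p$-th moment of a Poisson variable with mean one. For every fixed $\epsilon>0$, we give a deterministic polynomial time $(\beta_p+\epsilon)$-approximation algorithm and show that the ratio $\beta_p-\epsilon$ is NP-hard to achieve. In particular, the threshold for the Euclidean norm is $\sqrt2$. For unrelated machines we obtain the ratio $1+\beta_p+\epsilon$.
\end{abstract}

\section{Introduction}

The capacity of an energy system is often a bound on a sum of squares of linear functions. In an alternating current system there are two squares, one for active and one for reactive power \citep{YuC13}. A gas pipeline has one square per segment, and a speed-scalable processor has one per core \citep{KlimmPRS22}. In the latter applications the number of squares is unbounded.

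A single constraint of this type has been studied in some depth. With two squares and a linear profit there is a polynomial time approximation scheme (PTAS) \citep{ChauEK16}. With arbitrarily many squares, \citet{KlimmPRS22} obtained a $0.618$-approximation. \citet{NEKK23} gave a PTAS for the covering problem with two squares, as well as a pipage rounding procedure that preserves a submodular quadratic objective together with one sum-of-squares constraint. They closed by asking what can be done with more than one constraint.

We take up this question in the setting where every demand must be served. There are $m$ machines, which may represent time slots, feeders or processors, and each has its own constraint. Every job is a non-negative vector in $K$ dimensions and goes to one machine. The goal is to minimize the \emph{peak}, that is, the largest $\ell_p$-norm of a machine's load. We call this problem $\mP_p$. Sum-of-squares constraints correspond to $p=2$.

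The two extreme values of $p$ are classical. For $p=1$ the problem is makespan minimization, which has a PTAS on identical machines \citep{HS87} and a $2$-approximation on unrelated machines \citep{LST90}. For $p=\infty$ it is the vector scheduling problem of \citet{CK04}. This problem has an $O(\log K/\log\log K)$-approximation \citep{HaS19,IKKP19}, and \citet{San21} proved a nearly matching conditional lower bound. Approximation schemes for a wide class of objectives are known when $K$ is fixed \citep{ET03}. For unbounded $K$, we know of no earlier work that determines the best ratio for any $1<p<\infty$.

The answer turns out to be
\[
\beta_p:=\big(\EE\,P^p\big)^{1/p},\qquad P\sim\mathrm{Poisson}(1).
\]
Thus $\beta_1=1$, $\beta_2=\sqrt2$ and $\beta_3=5^{1/3}$. This constant is familiar from the minimization of a \emph{total} cost. \citet{MS18} derived it from a sharp decoupling inequality, and \citet{PG21} proved tight Poisson-type hardness for the social cost of congestion games. Their guarantees concern one aggregate quantity. Here the same constant has to be attained on each of arbitrarily many machines, even though a single job may fill a machine.

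Our contributions, for fixed rational $p$ and fixed $\epsilon>0$, are the following.
\begin{itemize}
\item First, for $p\ge1$ we give a deterministic $(\beta_p+\epsilon)$-approximation for $\mP_p$ on identical machines (Theorem~\ref{t-main}). The main new tool is a tiling lemma for bounded families of vectors in a Hilbert space. It produces a bounded number of homogeneous pieces and leaves out only a bounded \emph{number} of vectors.

\item Next, for $p\ge1$ we give a $(1+\beta_p+\epsilon)$-approximation on unrelated machines (Theorem~\ref{t-unrel}). The proof combines the decoupling inequality with a pipage rounding for many constraints, which we adapt from the cycle cancellation of \citet{CKMV25}.

\item Finally, for $p>1$ we prove that the ratio $\beta_p-\epsilon$ is NP-hard to achieve on identical machines (Theorem~\ref{t-hard}).
\end{itemize}
For sum-of-squares constraints this means the following. If the demands can be scheduled so that the sum of squares on every machine is at most $C$, then a schedule with bound $(2+\epsilon)C$ can be found in polynomial time. One with bound $(2-\epsilon)C$ cannot, unless $\mathrm P=\mathrm{NP}$.

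\paragraph*{Remark} Rounding a fractional assignment costs one extra job per machine, so large jobs need separate treatment. In fixed dimension they can be rounded to a constant number of types, but this fails when $K$ is unbounded. A regularity argument that discards a small \emph{fraction} of the machines does not suffice either, because one overloaded machine determines the peak. This is the reason for the tiling lemma.

\section{Problem Formulations and Notation}

Given $\bd_1,\dots,\bd_n\in\QQ_+^K$ and $m\le n$, the problem on identical machines is
\begin{align*}
(\mP_p)~\min_{\bx\in\{0,1\}^{m\times n}}\quad&\max_{i\in[m]}\Big\|\sum_{j\in[n]}x_{ij}\bd_j\Big\|_p\\
\text{\em s.t.}\quad&\sum_{i\in[m]}x_{ij}=1,\qquad\forall\,j\in[n].
\end{align*}
On \emph{unrelated machines}, job $j$ has a separate vector $\bd_{ij}\in\QQ_+^K$ for each machine $i$, and $m$ is arbitrary.

\paragraph*{Notations} We write $[n]=\{1,\dots,n\}$ and denote the optimal peak by \opt. We fix a rational $p\ge1$ and put
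\[
h(\bw):=\|\bw\|_p^p,\qquad \beta:=\beta_p\ge1,\qquad A:=\beta^p.
\]
On $\RR_+^K$ the function $h$ is monotone and superadditive. For operators on a Hilbert space, $\|\cdot\|_F$ is the Frobenius (Hilbert--Schmidt) norm. Constants in $O(\cdot)$ may depend on $p$.

\paragraph*{Approximation algorithms} An $\alpha$-approximation algorithm runs in polynomial time and returns a schedule of peak at most $\alpha\cdot\opt$. Both of our algorithms start with the same normalization, for a fixed rational $\epsilon\in(0,\frac12)$.

The number $\max_j\min_i\|\bd_{ij}\|_\infty$ determines \opt\ within a factor $nK$. By trying polynomially many values, we may therefore assume that we know $T$ with $\opt\le T\le(1+\epsilon)\opt$. We scale so that $T=1$ and forbid all pairs with $\|\bd_{ij}\|_p>1$. We then round every entry down to a multiple of $\epsilon/(nK)$, which changes the norm of any load by at most $\epsilon$. After this step a schedule of peak at most $1$ exists, and a coordinate of a load has only polynomially many possible values.

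For non-integer $p$, powers are evaluated to polynomially many bits. Every test below tolerates the resulting exponentially small errors, and we suppress them.

\paragraph*{Decoupling} We use the following inequality.

\begin{theorem}[\citealp{MS18}]\label{t-ms}
Let $Y_1,\dots,Y_t$ be jointly distributed non-negative random variables. Let $X_1,\dots,X_t$ be independent, with $X_a$ distributed as $Y_a$. Then $\EE(\sum_aX_a)^p\le A\cdot\EE(\sum_aY_a)^p$.
\end{theorem}

Consider polynomially many independent random vectors $X_1,\dots,X_t$ whose values are rounded demand vectors or zero. We call this list \emph{admissible} if, for every $k\in[K]$, their $k$-th coordinates have a coupling $(Y_{1k},\dots,Y_{tk})$ such that $\sum_k\EE(\sum_aY_{ak})^p\le1$. In particular, the list is admissible if the vectors themselves have a coupling in which their sum always has norm at most $1$. This is the relaxation of \citet{MS18} in a form convenient for us.

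\begin{lemma}\label{l-adm}
An admissible list satisfies $\EE\,h(\sum_aX_a)\le A$. Admissibility can be expressed by polynomially many linear constraints on the probabilities $\Pr[X_a=\bd]$ and auxiliary variables. For any list, $\EE\,h(\sum_aX_a)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
The first claim is Theorem~\ref{t-ms} applied to each coordinate. For the second, fix $k$ and form a layered network whose nodes $(a,\sigma)$ record the partial sum $\sigma$ of the first $a$ terms. A coupling gives a unit flow from $(0,0)$ in which the arcs of layer $a$ with increment $v$ carry total flow $\Pr[X_{ak}=v]$. Conversely, a path decomposition of such a flow is a coupling. The quantity $\EE(\sum_aY_{ak})^p$ is linear in the flow entering the last layer. The third claim follows by convolution in each coordinate.
\end{proof}

\section{An Optimal Approximation for MinPEAK}

In this section we prove our main result.

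\begin{theorem}\label{t-main}
For every fixed rational $p\ge1$ and fixed $\epsilon>0$, there is a deterministic $(\beta_p+\epsilon)$-approximation algorithm for $\mP_p$ on identical machines.
\end{theorem}

Call job $j$ \emph{big} if $\|\bd_j\|_p>\epsilon$, and \emph{small} otherwise. By superadditivity, a machine of load norm at most $1$ has at most $r:=\lceil\epsilon^{-p}\rceil$ big jobs. We think of them as occupying numbered \emph{slots}.

\medskip\noindent{\em A high-level description.} Take any distribution on the machines of an optimal schedule, and build a new machine by copying each slot from an independent sample. By Lemma~\ref{l-adm}, its expected $h$-value is at most $A$. We split the optimal schedule into a bounded number of groups, apart from a bounded number of machines. Within a group, the bound holds approximately with high probability, even if one slot is fixed to any particular job of the group. Such a structure has a short description, which we guess. A convex program then fills the slots, local search combines the slots into machines, and pipage rounding places the small jobs. Algorithm~\ref{a-main} lists the steps, whose terms are defined below.

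\begin{algorithm}[!htb]
\caption{\textsc{Approx.\ Algorithm for} $\mP_p$}\label{a-main}
\begin{algorithmic}[1]
\Require A normalized instance with a schedule of peak at most $1$
\Ensure A schedule of peak at most $\beta+O(\epsilon)$
\For{each blueprint}
\If{a near-feasible solution $(\bx,\by)$ of its program \cp\ is found}
\State Round $\bx$, assigning each big job to one slot of one group (Lemma~\ref{l-slots})
\State In each group, combine the slots into machines (Lemma~\ref{l-combine})
\State Spread $\by$ over the uncrowded machines and round it (Lemma~\ref{l-pipage})
\State \Return the resulting schedule
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection*{Replacing jobs by similar jobs}

Set $\Lambda:=(r+\beta)^p$ and $\lambda:=\epsilon^p/(2(r+2))$. Choose $\delta>0$, with $1/\delta$ an integer, such that
\[
\Delta:=6r\Lambda\delta\le\epsilon\lambda/4 .
\]
For $p=2$, the interaction $h(\bd+\bw)-h(\bd)-h(\bw)$ is twice an inner product. We first show that it is close to an inner product for every $p$.

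\begin{lemma}\label{l-lin}
There are a constant $\Gamma=\Gamma(p,\delta)\ge1$ and maps $\Phi,\Psi$ from $\RR_+^K$ to a Hilbert space such that, for all $\bd,\bd',\bw\in\RR^K_+$,
\begin{gather*}
\ip{\Phi(\bd)}{\Phi(\bd')}=\sum_k\min\{d_k,d'_k\}^p,\qquad \|\Psi(\bw)\|^2\le\Gamma^2h(\bw),\\
\big|h(\bd+\bw)-h(\bd)-h(\bw)-\ip{\Phi(\bd)}{\Psi(\bw)}\big|\le\delta\,(h(\bd)+h(\bw)).
\end{gather*}
\end{lemma}
\begin{proof}
The function $\kappa(s):=(1+s^{-1/p})^{p-1}-1$ is non-negative and non-increasing on $(0,\infty)$. It is integrable near $0$ and tends to $0$ at infinity. Differentiating $(s^{1/p}+w)^p-s$ shows that, for $d\ge0$ and $w>0$,
\[
(d+w)^p-d^p-w^p=\int_0^{d^p}\kappa(s/w^p)\,ds .
\]
Choose $0<s_0<s_1$ with $\int_0^{s_0}\kappa\le\delta$ and $\kappa(s_1)\le\delta$. We work in $L^2([K]\times(0,\infty))$. Let $\Phi(\bd)$ be the indicator of $\{(k,s):s\le d_k^p\}$. Let $\Psi(\bw)(k,s)$ equal $\kappa(s/w_k^p)$ if $s_0w_k^p\le s\le s_1w_k^p$, and $0$ otherwise.

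The first identity is immediate, and $\|\Psi(\bw)\|^2=h(\bw)\int_{s_0}^{s_1}\kappa^2$. In coordinate $k$, the two omitted ranges of the integral contribute at most $\delta w_k^p$ and $\delta d_k^p$, respectively.
\end{proof}

Let $V$ be a non-negative random vector with $\EE\,h(V)\le\Lambda$, so that $\|\EE\,\Psi(V)\|\le\Gamma\sqrt\Lambda$. If $h(\bd),h(\bd')\le1$ and $|h(\bd)-h(\bd')|\le\delta$, then Lemma~\ref{l-lin} gives
\begin{equation}\label{e-swap}
\big|\EE\,h(\bd+V)-\EE\,h(\bd'+V)-\ip{\Phi(\bd)-\Phi(\bd')}{\EE\,\Psi(V)}\big|\le\delta+2\delta(1+\Lambda)\le5\Lambda\delta .
\end{equation}

A \emph{random job} is a random vector with values among $\bd_1,\dots,\bd_n$. For independent random jobs $X,Y$, define
\[
D(X,Y):=\sup_{\|u\|\le1}\Big(\EE\,\ip{\Phi(X)-\Phi(Y)}{u}^2\Big)^{1/2}.
\]
By Minkowski's inequality, $D$ satisfies the triangle inequality. Put $\zeta:=\delta/(\Gamma\sqrt\Lambda)\le1$. We say that $X$ and $Y$ are \emph{close} if $D(X,Y)\le\zeta$ and all values of $h(X)$ and $h(Y)$ lie in one interval of length $\delta$.

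\begin{lemma}\label{l-hybrid}
Let $X_1,\dots,X_b,Y_1,\dots,Y_b,W$ be independent, where $b\le r$, each $X_s$ is close to $Y_s$, and $W$ is a non-negative random vector with $\EE\,h(W)\le A$. Put $H(\bw):=\EE\,h(\bw+W)$. Then
\[
\EE\,\Big|H\Big(\sum_sX_s\Big)-\EE\,H\Big(\sum_sY_s\Big)\Big|\le\Delta .
\]
\end{lemma}
\begin{proof}
Replace $X_s$ by $Y_s$ for one $s$ at a time. Condition on the other $b-1$ jobs, and let $V$ be their sum plus $W$. Minkowski's inequality gives $\EE\,h(V)\le\Lambda$. By \eqref{e-swap}, the expected absolute change of $H$ is at most $5\Lambda\delta+\zeta\Gamma\sqrt\Lambda\le6\Lambda\delta$. Hence $\EE|H(\sum X_s)-H(\sum Y_s)|\le\Delta$, and the claim follows from Jensen's inequality.
\end{proof}

\subsection*{The tiling lemma}

Let $(v_i)_{i\in I}$ be a finite family in the unit ball of a real Hilbert space, and let $\eta\in(0,1)$. For a distribution $\pi$ on $I$ and a point $z$, write
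\[
\mu(\pi):=\EE_{i\sim\pi}v_i,\qquad \omega(\pi,z):=\sup_{\|u\|\le1}\big(\EE_{i\sim\pi}\ip{v_i-z}{u}^2\big)^{1/2}.
\]
We identify a subset of $I$ with its uniform distribution. The function $\omega(\pi,\cdot)$ is $1$-Lipschitz and is minimized at $\mu(\pi)$, and $\|\mu(\pi)-z\|\le\omega(\pi,z)$. If $\pi\le C\pi'$ pointwise, then $\omega(\pi,z)\le\sqrt C\,\omega(\pi',z)$.

Suppose that every distribution $\rho$ on $I$ comes with an arbitrary set $U(\rho)$ of at most $r$ vectors of norm at most $1$. Call $i$ \emph{typical for} $\rho$ if $|\ip{v_i-\mu(\rho)}{u}|\le\eta$ for all $u\in U(\rho)$. A \emph{tile} is a triple $(M,\pi,\rho)$, consisting of a positive integer and two distributions on $I$, such that
\[
\omega(\pi,\mu(\rho))\le\eta,\qquad\omega(\rho,\mu(\rho))\le\eta,\qquad\text{every $i$ with $\pi(i)>0$ is typical for $\rho$.}
\]

\begin{lemma}\label{l-tile}
There are constants $N=N(r,\eta)$ and, for every $M_0\ge1$, $N'=N'(r,\eta,M_0)$ with the following property. For every family as above, there are a set $I_0\subseteq I$ with $|I_0|\le N'$ and at most $N$ tiles $(M_c,\pi_c,\rho_c)$ with $M_c\ge M_0$, such that $\sum_cM_c\pi_c$ is the indicator function of $I\setminus I_0$.
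\end{lemma}

Tiles resemble the good sets of stable regularity \citep{MaS14}. The proof follows the absorption pattern of \citet{EGP91}: greedy extraction alone would need about $\log|I|$ tiles, so mixtures of early pieces are used to absorb the remainder.

\begin{proof}
Let $\theta:=\eta/(4\sqrt r)$, and call $\rho$ \emph{flat} if $\omega(\rho,\mu(\rho))\le\theta$. Chebyshev's inequality and a union bound give
\begin{equation}\label{e-cheb}
\omega(\pi,\mu(\rho))\le2\theta\quad\Longrightarrow\quad\Pr_{i\sim\pi}[\,i\text{ is typical for }\rho\,]\ge\tfrac34 .
\end{equation}

\emph{Step 1: blocks.} A \emph{block} is a non-empty set $B\subseteq I$, together with a flat $\rho$, such that $\omega(B,\mu(\rho))\le\theta/2$ and all of $B$ is typical for $\rho$. Note that $(|B|,B,\rho)$ is a tile. We claim that every non-empty $R\subseteq I$ contains a block of size at least $\gamma|R|$, where $\gamma\in(0,1)$ depends only on $\theta$.

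Put $\tau:=\theta^2/16$ and start from $S=R$. Suppose that $\omega(S,\mu(S))^2>\tau$. Then for some unit vector $u$, the variable $z_i=\ip{v_i-\mu(S)}{u}$ on $S$ satisfies $\EE z=0$, $|z|\le2$ and $\EE z^2>\tau$. Its positive and negative parts therefore both have expectation greater than $\tau/4$. So each of $S^+=\{z>0\}$ and $S^-=\{z\le0\}$ contains at least a $\tau/8$ fraction of $S$, and has its mean at distance at least $\tau/4$ from $\mu(S)$. As $\mu(S)$ is the weighted average of these two means, one of them has squared norm at least $\|\mu(S)\|^2+\tau^2/16$. Replace $S$ by the corresponding part.

After at most $16/\tau^2$ steps we have $\omega(S,\mu(S))\le\theta/4$. Let $\rho$ be uniform on $S$, and let $B$ consist of the members of $S$ that are typical for $\rho$. By \eqref{e-cheb}, $|B|\ge|S|/2$, and so $\omega(B,\mu(\rho))\le\theta/2$. This proves the claim.

\emph{Step 2: a process with boundedly many stages.} Let $R_1=I$. At stage $\ell$, if $|R_\ell|\le N'$, stop and set $I_0=R_\ell$. Otherwise take a block $B_\ell\subseteq R_\ell$ of size at least $\gamma|R_\ell|$. For non-empty $J\subseteq[\ell]$, let $\rho_J$ be the average of the uniform distributions on $B_a$, $a\in J$. Let $E_\ell$ consist of the members of $R_\ell\setminus B_\ell$ that are typical for some flat $\rho_J$ with $\max J=\ell$. Continue with $R_{\ell+1}=R_\ell\setminus(B_\ell\cup E_\ell)$.

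Let $t=\lceil8/\theta^2\rceil$. By Ramsey's theorem there is $L=L(t)$ such that every coloring of the pairs of $[L]$ with $2t$ colors has a monochromatic set of size $2t$. We show that fewer than $L$ blocks are taken, whatever the value of $N'$.

Suppose otherwise, and write $\mu_a=\mu(B_a)$. Divide $[-1,1]$ into $2t$ equal intervals, and color the pair $\{a,a'\}$ by the interval containing $\ip{\mu_a}{\mu_{a'}}$. We obtain a set $F$ of $2t$ indices and a number $c_0\in[-1,1]$ with $|\ip{\mu_a}{\mu_{a'}}-c_0|\le1/t$ for distinct $a,a'\in F$. Whenever $\sum_{a\in F}\alpha_a=0$,
\[
\Big\|\sum_a\alpha_a\mu_a\Big\|^2=\sum_{a,a'}\alpha_a\alpha_{a'}\big(\ip{\mu_a}{\mu_{a'}}-c_0\big)\le2\sum_a\alpha_a^2+\frac1t\Big(\sum_a|\alpha_a|\Big)^2\le4\sum_a\alpha_a^2 .
\]
Let $\nu$ be the average of the $\mu_a$, $a\in F$. For a unit vector $u$, take $\alpha_a=\ip{\mu_a-\nu}{u}$. Then $\sum\alpha_a^2=\ip{\sum\alpha_a\mu_a}{u}\le2(\sum\alpha_a^2)^{1/2}$, and hence $\sum\alpha_a^2\le4$.

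Let $J$ and $J'$ consist of the first $t$ and the last $t$ elements of $F$. Splitting second moments into the parts within and between blocks gives
\[
\omega(\rho_J,\nu)^2,\ \omega(\rho_{J'},\nu)^2\le\theta^2/4+4/t\le\theta^2 .
\]
Thus $\rho_J$ is flat, $\|\mu(\rho_J)-\nu\|\le\theta$, and $\omega(\rho_{J'},\mu(\rho_J))\le2\theta$. By \eqref{e-cheb}, some member of a block indexed by $J'$ is typical for $\rho_J$. That member would have been removed at stage $\max J$, which is a contradiction.

\emph{Step 3: forming the tiles.} For each completed stage put $q_\ell:=\lfloor\gamma|R_\ell|/2^{L+2}\rfloor$. Choose $N'$ so large that $|R_\ell|>N'$ implies $\gamma\theta^2q_\ell\ge M_0$.

For every flat $\rho_J$ we build a measure on $I$, called its \emph{absorber}. Let $\ell=\max J$. By \eqref{e-cheb}, for at least half of the indices $a\in J$, at least half of $B_a$ is typical for $\rho_J$. From each such block take mass $q_\ell$, spread evenly over these typical members. The absorber has integer mass at least $q_\ell$. After normalization it is pointwise at most $4\rho_J$, so its $\omega$-value at $\mu(\rho_J)$ is at most $2\theta$.

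We have $|B_a|\ge\gamma|R_\ell|$ for $a\le\ell$. So a member of $B_a$ gives at most $2q_\ell/|B_a|\le2^{-L-1}$ of its unit mass to one absorber, and at most $1/2$ in total. The remainder of $B_a$ has integer mass at least $|B_a|/2\ge M_0$. After normalization it is at most twice the uniform distribution on $B_a$. It therefore forms a tile with the distribution $\rho$ of that block.

It remains to cover each $E_\ell$. Remove blocks from it by Step~1 until at most $\theta^2q_\ell$ elements are left. Each of these blocks is a tile of mass at least $\gamma\theta^2q_\ell\ge M_0$. Since $q_\ell\ge\gamma|E_\ell|/2^{L+3}$, their number is bounded in terms of $\theta$ alone. Add each leftover element, with unit mass, to the absorber of a flat $\rho_J$ with $\max J=\ell$ for which it is typical. The added elements make up at most a $\theta^2$ fraction of any absorber. Its squared $\omega$-value at $\mu(\rho_J)$ is then at most $4\theta^2+4\theta^2\le\eta^2$, so it forms a tile with $\rho_J$.

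All the mass outside $I_0$ has now been used, and the number of tiles is bounded in terms of $\theta$ alone.
\end{proof}

\subsection*{The convex program}

A \emph{signature} is a sequence of $b\le r$ intervals of the form $((a-1)\delta,a\delta]\subseteq(0,1]$, one for each slot. We allow $b=0$. Let $\Sigma$ be the number of signatures, and set, in this order,
\begin{gather*}
\eta:=\frac{\zeta^2}{80\sqrt r},\qquad q:=\lceil2/\eta^4\rceil,\qquad N_1:=\Sigma\cdot N(r,\eta),\\
M_0:=\Big\lceil\max\Big\{\frac{2r^2}\lambda,\frac{256\,rN_1}{\zeta^4}\Big\}\Big\rceil,\qquad N_2:=\Sigma\cdot N'(r,\eta,M_0).
\end{gather*}
A \emph{blueprint} consists of the following data, subject to $\sum_cM_c=m$.
\begin{itemize}
\item At most $N_2$ \emph{single machines} $c$. Each has $M_c=1$ and an explicit set of at most $r$ big jobs, and these sets are disjoint.
\item At most $N_1$ \emph{groups} $c$. Each has an integer size $M_c\ge M_0$ and a signature. Each of its slots $s$ has a multiset of $q$ big jobs whose $h$-values lie in the interval of that slot.
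\end{itemize}
There are polynomially many blueprints. Let $Y_{cs}$ be uniform on the multiset of slot $(c,s)$, independently for different slots. A big job $j$ outside the single machines is \emph{eligible} for $(c,s)$ if $h(\bd_j)$ lies in the interval of the slot and
\begin{equation}\label{e-elig}
\EE\,h\Big(\bd_j+\sum_{t\ne s}Y_{ct}\Big)\le A+2\Delta .
\end{equation}

Define the positive semi-definite operators
\[
Q_{jcs}:=\EE\,\big[(\Phi(\bd_j)-\Phi(Y_{cs}))\otimes(\Phi(\bd_j)-\Phi(Y_{cs}))\big].
\]
The vectors $\Phi(\bd_j)$ lie in the unit ball and have non-negative inner products, so each $Q_{jcs}$ has trace at most $2$. The Frobenius inner products of these operators are non-negative, and they can be computed from the first identity of Lemma~\ref{l-lin}. For a random job $X$,
\begin{equation}\label{e-op}
D(X,Y_{cs})^2=\Big\|\sum_j\Pr[X\text{ is job }j]\,Q_{jcs}\Big\|_{\rm op}.
\end{equation}

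The program \cp\ has a variable $x_{jcs}\ge0$ for each eligible triple. It also has a variable $y_{jc}\ge0$ for each small job $j$ and each group or single machine $c$. Let $X_{cs}$ be job $j$ with probability $x_{jcs}/M_c$. For a single machine, let the $X_{cs}$ be its fixed big jobs. Let $\xi_{jc}$ be a Bernoulli variable with mean $y_{jc}/M_c$. All these variables are independent, and we put $W_c:=\sum_j\xi_{jc}\bd_j$. The constraints are:
\begin{description}
\item[(C1)] $\sum_{c,s}x_{jcs}=1$ for each big job outside the single machines, $\sum_jx_{jcs}=M_c$ for each slot of a group, and $\sum_cy_{jc}=1$ for each small job;
\item[(C2)] for each $c$, the list formed by the $X_{cs}$ and the $\xi_{jc}\bd_j$ is admissible;
\item[(C3)] $\|\sum_jx_{jcs}Q_{jcs}\|_F\le M_c\zeta^2/16$ for each slot of a group.
\end{description}
A solution is \emph{near-feasible} if it satisfies (C1) and (C2), and satisfies (C3) with $8$ in place of $16$. By Lemma~\ref{l-adm}, (C1) and (C2) describe a polytope of polynomial size. The squared left-hand sides of (C3) are explicit convex quadratics. Hence, if \cp\ is feasible, the ellipsoid method finds a near-feasible solution in polynomial time \citep{GLS88}.

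\begin{lemma}\label{l-feas}
The program \cp\ is feasible for some blueprint.
\end{lemma}
\begin{proof}
Fix a schedule of peak at most $1$. List the big jobs of machine $i$ as $\bd^{i,1},\dots,\bd^{i,b}$ in any order. This gives each machine a signature. For each signature we apply Lemma~\ref{l-tile} to the machines having it, with
\[
v_i:=r^{-1/2}\big(\Phi(\bd^{i,1}),\dots,\Phi(\bd^{i,b})\big).
\]
Given $\rho$, let $Z_1,\dots,Z_b$ be independent, with $Z_s$ distributed as $\bd^{i,s}$ for $i\sim\rho$. By Lemma~\ref{l-adm}, $\EE\,h(\sum_sZ_s)\le A$. For each $s$, the set $U(\rho)$ contains the vector that equals $\EE\,\Psi(\sum_{t\ne s}Z_t)/(\Gamma\sqrt\Lambda)$ in component $s$ and is zero elsewhere.

The machines in the sets $I_0$ become single machines and keep all their jobs. Each tile $(M_c,\pi_c,\rho_c)$ becomes a group of size $M_c$. Put $x_{jcs}=M_c\pi_c(i)$ if $j$ is the $s$-th big job of machine $i$, and $y_{jc}=M_c\pi_c(i)$ if $j$ is a small job of machine $i$. Then (C1) holds. Drawing one machine from $\pi_c$ gives a coupling that proves (C2).

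Next we choose the multisets by sampling. Fix a tile, drop the index $c$, and write $\mu=\mu(\rho)$. Draw $q$ machines independently from $\rho$. The average of $(v_i-\mu)\otimes(v_i-\mu)$ over the sample has expected squared Frobenius distance at most $16/q$ from its mean. So the empirical distribution $\hat\rho$ of some sample satisfies $\omega(\hat\rho,\mu)^2\le\eta^2+4/\sqrt q\le4\eta^2$. Let the multiset of slot $s$ consist of the $s$-th big jobs of this sample. Then
\[
D(X_s,Y_s),\ D(Z_s,Y_s)\le\sqrt r\,(\eta+2\eta)\le\zeta .
\]
By \eqref{e-op}, the operator $\sum_jx_{js}Q_{js}/M$ has norm at most $9r\eta^2$. Its trace is at most $2$, so its Frobenius norm is at most $\sqrt{18r}\,\eta\le\zeta^2/16$. This is (C3).

It remains to check eligibility. Let $\pi(i)>0$, $\bd_j=\bd^{i,s}$ and $V=\sum_{t\ne s}Z_t$. Since $i$ is typical for $\rho$,
\[
|\ip{\Phi(\bd_j)-\EE\,\Phi(Z_s)}{\EE\,\Psi(V)}|\le\eta\sqrt r\,\Gamma\sqrt\Lambda\le\delta .
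\]
Averaging \eqref{e-swap} over $\bd'=Z_s$ gives $\EE\,h(\bd_j+V)\le A+6\Lambda\delta\le A+\Delta$. Each $Z_t$ is close to $Y_t$, so Lemma~\ref{l-hybrid} with $W=\bd_j$ yields \eqref{e-elig}.
\end{proof}

\subsection*{Performance analysis of Algorithm~\ref{a-main}}

Fix any blueprint with a near-feasible solution $(\bx,\by)$. By (C2) and Lemma~\ref{l-adm}, for every $c$,
\begin{equation}\label{e-avg}
\EE\,h(W_c)\le\EE\,h\Big(\sum_sX_{cs}+W_c\Big)\le A .
\end{equation}

\begin{lemma}\label{l-slots}
In polynomial time, the big jobs outside the single machines can be partitioned into sets $S_{cs}$ with the following properties. Each $S_{cs}$ consists of exactly $M_c$ jobs eligible for $(c,s)$, and a uniformly random member $X'_{cs}$ of $S_{cs}$ is close to both $Y_{cs}$ and $X_{cs}$.
\end{lemma}
\begin{proof}
We apply the pipage rounding of \citet{AS04} to the function
\[
\Pi(\bz):=\sum_{c,s}\frac1{M_c^2}\Big(\Big\|\sum_j(z_{jcs}-x_{jcs})Q_{jcs}\Big\|_F^2+\sum_jz_{jcs}(1-z_{jcs})\|Q_{jcs}\|_F^2\Big),
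\]
starting from $\bz=\bx$. Initially $\Pi\le\sum_{c,s}4/M_c\le\zeta^4/64$.

In the bipartite graph of jobs and slots, every vertex has integer $\bz$-degree. So the fractional edges, if there are any, contain a cycle. Add $+t$ and $-t$ alternately along it. A slot whose neighbors on the cycle are $j$ and $j'$ contributes $-2\ip{Q_{jcs}}{Q_{j'cs}}/M_c^2\le0$ to the coefficient of $t^2$. Thus $\Pi$ is concave in $t$, and we can make one more edge integral without increasing it.

At the end $\bz$ is integral and defines the sets $S_{cs}$. In each slot,
\[
\Big\|\sum_jz_{jcs}Q_{jcs}\Big\|_F\le M_c\Big(\frac{\zeta^2}8+\frac{\zeta^2}8\Big).
\]
By \eqref{e-op}, both $D(X'_{cs},Y_{cs})$ and $D(X_{cs},Y_{cs})$ are at most $\zeta/2$. The triangle inequality completes the proof.
\end{proof}

Each machine of group $c$ will receive one job from every $S_{cs}$. Let $\ba$ be the sum of these jobs. We call the machine \emph{heavy} if $h(\ba)>A+\epsilon$, and \emph{crowded} if $\EE\,h(\ba+W_c)>A+\epsilon$. Every heavy machine is crowded.

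\begin{lemma}\label{l-combine}
In polynomial time, the sets $S_{cs}$ of a group can be combined into $M_c$ machines so that none is heavy and at most an $\epsilon^p/2$ fraction are crowded.
\end{lemma}
\begin{proof}
Drop the index $c$, and let $b$ be the number of slots. For $b=0$ the claim follows from \eqref{e-avg}, so let $b\ge1$. Lemma~\ref{l-hybrid} and Markov's inequality give two estimates.
\begin{description}
\item[(i)] Fix \emph{any} $j\in S_s$, and fill the other slots independently and uniformly. Compare $X'_t$ with $Y_t$, taking $W=\bd_j$. By \eqref{e-elig}, the machine is heavy with probability at most $\Delta/(\epsilon-2\Delta)\le\lambda/2$.
\item[(ii)] Fill all slots independently and uniformly. Compare $X'_t$ with $X_t$, taking $W=W_c$. By \eqref{e-avg}, the machine is crowded with probability at most $\Delta/\epsilon\le\lambda/2$.
\end{description}

We now use a switching argument in the style of \citet{DH81}. An \emph{exchange} takes distinct machines $i_0,\dots,i_{b-1}$ and forms $b$ new ones. The $a$-th new machine takes its job for slot $s$ from $i_{(a+s)\bmod b}$. Each new machine thus has exactly one job from each old one. Start from any arrangement, and perform exchanges as long as they decrease the potential
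\[
(r+1)\cdot\#\text{heavy}+\#\text{crowded}.
\]
There are at most $(r+2)M$ improvements and at most $M^r$ possible exchanges, so this takes polynomial time.

Suppose that a machine $i_0$ is heavy at the end. Choose the other machines of an exchange at random. Their joint distribution is within total variation distance $r^2/M\le\lambda/2$ of independent uniform choices. By (i), each new machine is heavy with probability at most $\lambda$. As $r\lambda<1$, some exchange creates no heavy machine. It changes the potential by at most $r-(r+1)<0$, a contradiction.

Finally, let $f$ be the fraction of crowded machines, and choose all $b$ machines of an exchange at random. The old machines contribute $bf$ to the potential in expectation. By (ii), the new ones contribute at most $b(r+2)\lambda$. Since no exchange improves the potential, $f\le(r+2)\lambda=\epsilon^p/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
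By Lemma~\ref{l-feas}, the algorithm finds a near-feasible solution. Lemmas~\ref{l-slots} and~\ref{l-combine} then place all big jobs. Let $\ba_i$ be the resulting load of machine $i$.

We first assign the small jobs fractionally. A single machine $c$ receives the fraction $y_{jc}$ of job $j$. In a group $c$, we divide $y_{jc}$ evenly among the $(1-f)M_c$ uncrowded machines. Let $W'_i$ be the random load obtained by including each small job independently, with probability equal to its fraction on machine $i$. We claim that
\begin{equation}\label{e-frac}
\big(\EE\,h(\ba_i+W'_i)\big)^{1/p}\le(A+\epsilon)^{1/p}+\epsilon\beta\qquad\text{for all }i\in[m].
\end{equation}
For a single machine this follows from \eqref{e-avg}. A crowded machine receives no small jobs and is not heavy.

For an uncrowded machine of group $c$, mark each included job independently with probability $f$. The sum of the unmarked jobs is distributed as $W_c$. The sum $W''$ of the marked jobs is distributed as a thinning of $W_c$, in which each job is kept with probability $f/(1-f)\le\epsilon^p$. Under this thinning, $(W''_k)^p\le W''_k\,(W_{c,k})^{p-1}$ in every coordinate $k$. Hence $\EE\,h(W'')\le\epsilon^p\,\EE\,h(W_c)\le\epsilon^pA$, and Minkowski's inequality gives \eqref{e-frac}.

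Lemma~\ref{l-pipage}, proved in the next section, rounds this fractional assignment. It adds at most $\epsilon$ to each expected $h$-value, and then at most one small job to each machine. The resulting peak is at most $\beta+O(\epsilon)$. Undoing the normalization and rescaling $\epsilon$ proves the theorem.
\end{proof}

\section{Pipage Rounding for Many Constraints}

This section supplies the last step of Algorithm~\ref{a-main} and proves the following result.

\begin{theorem}\label{t-unrel}
For every fixed rational $p\ge1$ and fixed $\epsilon>0$, there is a deterministic polynomial time algorithm for $\mP_p$ on unrelated machines that returns a schedule of peak at most
\[
(\beta_p+\epsilon)\,\opt+\min\big\{\opt,\ \max_{i,j}\|\bd_{ij}\|_p\big\}.
\]
\end{theorem}

Let $\ba_i$ be a base load on machine $i$, given as a sum of at most $n$ rounded demand vectors. For a fractional assignment $\bx$, put
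\[
G_i(\bx):=\EE\,h\Big(\ba_i+\sum_j\xi_{ij}\bd_{ij}\Big),
\]
where the $\xi_{ij}$ are independent Bernoulli variables with means $x_{ij}$.

The next lemma is the counterpart, for supermodular costs, of the cycle cancellation theorem that \citet{CKMV25} proved for submodular valuations, and we follow their argument. On each machine it moves two variables in opposite directions, as in the rounding steps of \citet{KlimmPRS22} and \citet{NEKK23}.

\begin{lemma}\label{l-pipage}
Given a rational fractional assignment $\bx$, one can compute in polynomial time an integral assignment in which the load of each machine $i$, including $\ba_i$, has norm at most
\[
(G_i(\bx)+\epsilon)^{1/p}+\max_{j:\,x_{ij}>0}\|\bd_{ij}\|_p .
\]
\end{lemma}
\begin{proof}
The function $G_i$ is multilinear and non-decreasing. Its mixed second derivatives are non-negative, because $t^p$ is convex. Its values and derivatives are computable by Lemma~\ref{l-adm}. We add $\frac\epsilon{2n}\sum_jx_{ij}$ to $G_i$, so that its first derivatives become positive.

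Suppose that the support of $\bx$ contains a cycle $i_1,j_1,\dots,i_t,j_t$. For each $a$, move the amount $\sigma\tau_a$ of job $j_a$ from $i_a$ to $i_{a+1}$, with indices taken modulo $t$. Writing $G=G_{i_a}$, the change on machine $i_a$ is
\[
\sigma\big(\tau_{a-1}\partial_{j_{a-1}}G-\tau_a\partial_{j_a}G\big)-\sigma^2\tau_{a-1}\tau_a\,\partial_{j_{a-1}}\partial_{j_a}G .
\]
Set $\tau_1=1$, and choose $\tau_2,\dots,\tau_t>0$ so that the linear terms vanish on $i_2,\dots,i_t$. Choose the sign of $\sigma$ so that the linear term on $i_1$ is non-positive. Then no $G_i$ increases. Increase $|\sigma|$ until an edge leaves the support. After at most $mn$ such steps the support is a forest.

To keep the numbers short, round the moved amounts towards zero to a fixed grid that contains the initial $\bx$. The amount that empties an edge already lies on this grid. The derivatives are polynomially bounded, so a grid with polynomially many bits keeps the total error in each $G_i$ below $\epsilon/2$.

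Finally, as in \citet{LST90}, root every tree at a machine. A job that is a leaf is already assigned entirely to its parent. By monotonicity, these jobs and $\ba_i$ together have $h$-value at most $G_i(\bx)+\epsilon$, for the original $G_i$ and $\bx$. Give every other job to one of its children. Each machine receives at most one such job, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-unrel}]
After normalization, find by linear programming a fractional assignment on the allowed pairs such that the list $(\xi_{ij}\bd_{ij})_j$ is admissible for every $i$. An optimal schedule shows that one exists. With $\ba_i={\bf0}$, Lemma~\ref{l-adm} gives $G_i(\bx)\le A$. Apply Lemma~\ref{l-pipage}, undo the normalization, and rescale $\epsilon$.
\end{proof}

\section{A Matching Lower Bound for MinPEAK}

\begin{theorem}\label{t-hard}
For every fixed $p>1$ and $\epsilon\in(0,\beta_p-1)$, it is NP-hard to approximate $\mP_p$ on identical machines within $\beta_p-\epsilon$. This holds even if $m$ is a constant depending on $p$ and $\epsilon$, and all jobs are $0/1$ vectors of norm at most $\epsilon\cdot\opt$.
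\end{theorem}

The reduction uses partition systems as in \citet{Fei98}. Poisson bounds were obtained from related gadgets by \citet{BFF21} and \citet{PG21}. We need all machines to be perfectly loaded at the same time, and for this we borrow the use of color symmetry from \citet{FHKS02}.

Let $(V,E)$ be a $5$-regular graph and let $\ell\ge1$. Call $e\in E^\ell$ a \emph{neighbor} of $u\in V^\ell$ if $u_a$ is an endpoint of $e_a$ for all $a$. A \emph{label} $b$ of $e$ is a choice of a proper $3$-coloring of each of its $\ell$ edges separately, so there are $6^\ell$ labels. A label induces colors $b|_u\in[3]^\ell$ on $u$.

In the associated game, $u$ is uniform and $e$ is a uniform neighbor of $u$. Then $e$ is uniform as well. One player sees $e$ and answers with a label $b$. The other sees $u$, and they win if this player answers $b|_u$. The gap hardness of $3$-coloring $5$-regular graphs, combined with parallel repetition, gives the following.

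\begin{theorem}[\citealp{FHKS02,Raz98}]\label{t-game}
For every $\sigma>0$ there is $\ell$ such that it is NP-hard to distinguish $3$-colorable $5$-regular graphs from those for which the game has value at most $\sigma$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t-hard}]
For an integer $t\ge2$, let $g(N):=\EE\,\mathrm{Bin}(N,1/t)^p$. The increments of $g$ are non-negative and non-decreasing. By Poisson convergence and Fatou's lemma, we can fix $t$ with $g(t-1)>(\beta-\epsilon)^p$. Next choose $C$ with $t^pA/C^{p-1}\le1/(2t)$, set $\sigma=1/(2t^3C^3)$, and take $\ell$ from Theorem~\ref{t-game}.

There are $m=6^\ell$ machines, and one job for each pair $(e,b)$. There is one coordinate for each tuple $(u,e^1,\dots,e^t,\varphi)$, where $e^1,\dots,e^t$ are neighbors of $u$, not necessarily distinct, and $\varphi:[3]^\ell\to[t]$ is any function. Job $(e,b)$ has entry $1$ in this coordinate if $e$ is a neighbor of $u$ and $e^{\varphi(b|_u)}=e$. Otherwise the entry is $0$. The construction has polynomial size.

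Every job has $K/|E|^\ell$ ones, and in any schedule some machine has at least $|E|^\ell$ jobs. Hence $\opt\ge K^{1/p}$, and all jobs have norm at most $\epsilon\cdot\opt$ once the graph is large.

\emph{Completeness.} Fix a proper coloring of the graph, and index the machines by $\ell$-tuples of permutations of the three colors. For each $e$, a machine receives the label that colors $e_a$ by the fixed coloring followed by the machine's $a$-th permutation. Every job is assigned exactly once. On a given machine, the labels of all neighbors of $u$ induce the same colors on $u$. Every coordinate therefore has load exactly $1$, and the peak is $K^{1/p}$.

\emph{Soundness.} Suppose that the game has value at most $\sigma$. Take a machine with at least $|E|^\ell$ jobs, and let $L(e)$ be its set of labels for $e$, so that $\EE|L(e)|\ge1$. Its load in a uniformly random coordinate is
\[
Z=\sum_{s\in[t]}\ \sum_{b\in L(e^s)}{\bf1}[\varphi(b|_u)=s].
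\]
We show that $\EE Z^p>(\beta-\epsilon)^p$, and we may assume that $\EE Z^p\le A$. Averaging over $\varphi$ and using Jensen's inequality gives $\EE|L(e)|^p\le t^pA$. Empty all lists with more than $C$ labels. This only decreases $Z$, and by the choice of $C$ it leaves $\EE|L(e)|\ge1-1/(2t)$.

Say that $(u,e^1,\dots,e^t)$ has a \emph{clash} if labels in $L(e^s)$ and $L(e^{s'})$ induce the same colors on $u$, for some $s\ne s'$. Consider the strategy in which the first player picks a random label from $L(e)$, and the second uses a random label from the list of a random neighbor of $u$. It shows that a fixed pair $s\ne s'$ clashes with probability at most $C^2\sigma$. Let $N=\sum_s|L(e^s)|$ if there is no clash, and $N=0$ otherwise. Then
\[
\EE N\ge t-\tfrac12-tC\cdot t^2C^2\sigma=t-1 .
\]

Condition on a tuple without a clash. Each $\chi\in[3]^\ell$ is induced from at most one position $s$. Hence $Z=\sum_\chi n_\chi\xi_\chi$, where the $\xi_\chi$ are independent Bernoulli variables with mean $1/t$, and the $n_\chi$ are non-negative integers with sum $N$. A $\mathrm{Bin}(n_\chi,1/t)$ variable is the average of $n_\chi$ independent copies of $n_\chi\xi_\chi$. Applying Jensen's inequality to one $\chi$ at a time shows that the conditional expectation of $Z^p$ is at least $g(N)$. Since $g$ is convex and non-decreasing,
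\[
\EE Z^p\ge\EE\,g(N)\ge g(t-1)>(\beta-\epsilon)^p .
\]
Every schedule therefore has peak greater than $(\beta-\epsilon)K^{1/p}$.
\end{proof}

\section{Conclusion}

We have shown that, unless $\mathrm P=\mathrm{NP}$, the approximation threshold of $\mP_p$ on identical machines is $\beta_p$ for every fixed rational $p>1$. It equals $\sqrt2$ in the sum-of-squares case. Several questions remain. The exponent in the running time of Algorithm~\ref{a-main} depends on $\epsilon$ through a Ramsey number, and it would be interesting to know whether time $f(\epsilon)\cdot\mathrm{poly}(n,K)$ suffices. We do not know whether the ratio $\beta_p+\epsilon$ remains attainable when the machines have arbitrary, different capacities. Finally, on unrelated machines our bounds match only in the limit of small jobs, and the exact threshold in general is open.

\end{document}
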